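\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\CG}{\mathcal{G}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\Ec}{\mathcal{E}_{\rm ctl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reach}{\rightsquigarrow}
\newenvironment{pfof}[1]{\vspace{1ex}\noindent\textit{Proof of #1:}\hspace{0.5em}}{\hfill$\square$\vspace{1ex}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Exact Conditions for Vibrational Stabilization of Linear Network Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
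\maketitle

\begin{abstract}
An unstable network can sometimes be stabilized, with no measurements, by adding zero-mean oscillations to the weights of its existing edges. The known graph conditions for this are only sufficient. In this paper, we prove that a linear network system with scalar nodes is vibrationally stabilizable, with amplitudes and frequencies unrestricted, if and only if each strongly connected component has negative trace. In particular, every network of stable nodes is stabilizable. For networks of $n$ stable nodes, we obtain two further results. We determine exactly which sets of edges allow one vibration, in the usual high-frequency averaging regime, to stabilize all weights of either sign up to any prescribed bound. A depth-first forest with at most $n-1$ edges is always such a set, and this number cannot be lowered in general. We also show that one sinusoid per edge suffices if up to $3n/2$ edges are used. Worked examples illustrate the results.
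\end{abstract}

\section{Introduction}

Couplings can destabilize a network even when each of its units is stable in isolation. Feedback is the usual remedy, but it needs real-time measurements, which are scarce in systems such as neural circuits. Vibrational control avoids this need by making some parameters oscillate rapidly around their nominal values \cite{Meerkov,BBM}. In a network, only connections that exist can be made to oscillate, and their weights may be poorly known. This paper determines which linear networks can be stabilized under the first restriction. For stable nodes, it also determines where high-frequency vibrations must be placed to cope with the second.

\textbf{Related work}. When every entry can be vibrated, a nonderogatory matrix is vibrationally stabilizable exactly when its trace is negative \cite{Meerkov}. Negative trace also characterizes stabilization by noise \cite{ACW} and by rotation \cite{CDI}, again without sparsity constraints.

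The network problem was formulated by Nobili, Qin, Avizzano, Bassett, and Pasqualetti \cite{Nobili}. They assume that all nodes are stable and that opposite edges have equal signs. Their main theorem states that the network is stabilizable if deleting its bidirected edges leaves an acyclic graph, and they ask for a necessary and sufficient condition. Qin, Pasqualetti, Bassett, and van Gerven \cite{Qin} found broader sufficient conditions by vibrating several edges at a common frequency; see \cite{Cluster} for oscillator networks. The designs in \cite{Nobili,Qin} compute the amplitudes from the edge weights.

Two results on sparse time-varying systems are also close to ours. Freely controlled edges generate the special linear group exactly when they form a strongly connected graph \cite[Prop.~2]{Wang}. The recent preprint \cite{Restricted} characterizes, through strong connectivity and self-loops, the sparsity patterns that admit some stable time-varying system. The entries there are free, whereas here their means are prescribed and may be unknown.

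\textbf{Paper contribution}. We make three contributions. First, we answer the question of \cite{Nobili}: a network is vibrationally stabilizable if and only if each strongly connected component has negative trace. We also find the best decay rate. Thus the graph and sign hypotheses of the main theorem of \cite{Nobili} can both be dropped, and nodes may be unstable. Second, for stable nodes with unknown bounded weights, we give a necessary and sufficient graph condition on the set of vibrated edges, in the averaging regime. It leads to a depth-first placement whose size is optimal in the worst case. Third, for stable nodes and any graph, we give a stabilizing input with a single sinusoid on each vibrated edge, the form considered in \cite{Nobili}. All our designs use only the graph and bounds on the parameters.

We borrow several tools. Averaging over a finite group comes from dynamical decoupling \cite{VKL}, and odd inputs are used to close trajectories as in \cite{Coron}. The identity \eqref{eq:reflect} is the basic mechanism of \cite{Meerkov,Nobili}. Lemma~\ref{lem:res} is a linear case of the approximation of Lie brackets by resonant sinusoids \cite{KJ,SL}. We prove the versions that we need.

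\textbf{Notation}. The edge from $j$ to $i$ is $e=(j,i)$, and $E_e=E_{ij}$ is the matrix unit at position $(i,j)$. Walks and cycles are directed, and cycles are simple. A DAG is a graph without cycles, and a \emph{component} is a strongly connected component. For a square matrix $X$, $\|X\|$ is the spectral norm, $\alpha(X)$ is the largest real part of an eigenvalue, and $\mu(X)$ is the largest eigenvalue of $(X+X^\top)/2$.

\section{Problem formulation}

\subsection{Linear network systems}

Let $\CG=(\CV,\CE)$ be a directed graph without self-loops, with $n\ge2$ nodes and $c$ components. We study
\begin{equation}\label{eq:sys}
\dot x=Mx,\qquad M=[m_{ij}]=D+A,
\end{equation}
where $D={\rm diag}(d_1,\dots,d_n)$, and $a_{ij}\ne0$ exactly when $(j,i)\in\CE$. Node $i$ is \emph{stable} if $d_i<0$. No sign conditions are imposed unless stated.

To describe uncertainty, let $\CM(R)$ be the set of real matrices with entries in $[-R,R]$ whose off-diagonal entries vanish outside the edges of $\CG$. For $0<\delta\le R$, let $\CM(R,\delta)$ consist of its members with $d_i\le-\delta$ for all $i$.

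\subsection{Vibrations constrained by the network}

A \emph{vibration} is a bounded, piecewise continuous matrix function $V(s)$ with zero mean, by which we mean that $\int_0^sV$ is bounded. This covers zero-mean periodic signals and their finite sums. The controlled system is
\begin{equation}\label{eq:ctl}
\dot x=\Big(M+\frac1\varepsilon V\big(\frac t\varepsilon\big)\Big)x,\qquad\varepsilon>0.
\end{equation}

\begin{definition}[\cite{Nobili}]\label{def:stab}
A vibration is \emph{admissible} if $v_{ij}\equiv0$ whenever $m_{ij}=0$. System \eqref{eq:sys} is \emph{vibrationally stabilizable} if \eqref{eq:ctl} is asymptotically stable for some admissible $V$ and some $\varepsilon$.
\end{definition}

We say that $V$ is \emph{placed on} $\Ec\subseteq\CE$ if $V=\sum_{e\in\Ec}v_e(s)E_e$. It is a \emph{sine polynomial} if each $v_e$ is a finite linear combination of $\sin s,\sin 2s,\dots$. We ask when \eqref{eq:sys} is stabilizable, which sets $\Ec$ can be used, and how simple the signals $v_e$ can be.

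\section{Vibrational Control of Arbitrary Networks}

\subsection{Averaging and the functional matrix}

Let $\Psi'=V\Psi$ with $\Psi(0)=I$. We call $V$ \emph{regular} if $\Psi$ and $\Psi^{-1}$ are bounded and, for every $X$, the limit
\[
\Phi_V(X)=\lim_{T\to\infty}\frac1T\int_{s_0}^{s_0+T}\Psi(s)^{-1}X\Psi(s)\,ds
\]
exists uniformly in $s_0\ge0$. This holds when $\Psi$ and $\Psi^{-1}$ are almost periodic. The \emph{averaging regime}, in which \cite{Nobili,Qin} work, consists of a regular $V$ and sufficiently small $\varepsilon$. As in \cite{Nobili}, the dynamics are then described by the \emph{functional matrix} $\Phi_V(M)$. The map $\Phi_V$ is linear and fixes $I$.

The next lemma collects standard facts. All lemmas are proved in the Appendix.

\begin{lemma}\label{lem:avg}
(a) Every odd $2\pi$-periodic vibration is regular, and $\Phi_V(X)=\frac1\pi\int_0^\pi\Psi^{-1}X\Psi\,ds$.

(b) Let $V$ be regular, $Q$ invertible, and $R,\eta>0$. There are $C,\varepsilon^*>0$ such that, for all $M\in\CM(R)$, $\varepsilon<\varepsilon^*$, and $t\ge t_0\ge0$, the solutions of \eqref{eq:ctl} satisfy
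\[
\|x(t)\|\le Ce^{(\mu(Q\Phi_V(M)Q^{-1})+\eta)(t-t_0)}\|x(t_0)\|.
\]

(c) If $V$ is regular and $\alpha(\Phi_V(M))>0$, then \eqref{eq:ctl} is unstable for all sufficiently small $\varepsilon$.
\end{lemma}

\subsection{Vibrational stabilizability}

Stabilizability is decided by the number
\begin{equation}\label{eq:tau}
\tau(M)=\max_{S}\frac1{|S|}\sum_{i\in S}d_i,
\end{equation}
where $S$ ranges over the components of $\CG$.

\begin{theorem}[\textbf{Exact stabilizability condition}]\label{th:main}
System \eqref{eq:sys} is vibrationally stabilizable if and only if $\tau(M)<0$. More precisely:

(I) For every admissible $V$ and every $\varepsilon>0$, the transition matrix $X(t)$ of \eqref{eq:ctl} satisfies $\|X(t)\|\ge c_0e^{\tau(M)t}$ for some $c_0>0$ and all $t\ge0$.

(II) For all $R,\eta>0$, there are a sine polynomial $V$, placed on at most $2(n-c)$ edges, and $C,\varepsilon^*>0$ such that $\|X(t)\|\le Ce^{(\tau(M)+\eta)t}$ for all $M\in\CM(R)$, $\varepsilon<\varepsilon^*$, and $t\ge0$.
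\end{theorem}

Stable nodes give $\tau(M)<0$, so every network of stable nodes is stabilizable, whatever its graph and weights. We prove Theorem~\ref{th:main} in the next subsection, together with a finer result on placement.

\subsection{Placement of vibrational control}

Fix $\Ec\subseteq\CE$. Write $i\reach j$ if there is a walk from $i$ to $j$ made of one or more edges of $\Ec$.

\begin{definition}
A node $i$ is \emph{locked} if $i\reach i$, and \emph{free} otherwise. An edge $(j,i)\in\CE$ is \emph{closed} if $i\reach j$. The \emph{control residual} is the graph obtained from $\CG$ by deleting all locked nodes and all closed edges.
\end{definition}

\begin{theorem}[\textbf{Exact placement condition}]\label{th:place}
The following statements are equivalent.

(I) The control residual is a DAG.

(II) For all $0<\delta\le R$, there are a sine polynomial placed on $\Ec$ and $\varepsilon^*>0$ such that \eqref{eq:ctl} is exponentially stable for all $M\in\CM(R,\delta)$ and $\varepsilon<\varepsilon^*$.

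(III) For some $\delta>0$ and $R\ge(n+1)\delta$, there is a regular vibration, acting only on $\Ec$ and on the diagonal, such that for each $M\in\CM(R,\delta)$ system \eqref{eq:ctl} is asymptotically stable for all sufficiently small $\varepsilon$.
\end{theorem}

Thus a set of edges that can handle the ratio $R/\delta=n+1$ can handle every ratio, and vibrating the nodes does not enlarge the class of such sets.

\begin{remark}
The graph condition of \cite{Nobili} is a special case of (I). Order the nodes so that all edges that are not bidirected point forward, and control the forward edge of each bidirected pair. Every backward edge is then closed by a walk of length one.
\end{remark}

The proof uses three lemmas. Let $\Gamma$ be the group generated by the matrices $I+tE_e$ with $e\in\Ec$ and $t\in\R$. A \emph{$\Gamma$-average} is a map $X\mapsto\frac1L\sum_{l=1}^Lg_l^{-1}Xg_l$ with $g_1,\dots,g_L\in\Gamma$. A composition of $\Gamma$-averages is again a $\Gamma$-average.

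\begin{lemma}\label{lem:share}
If $i\ne j$ and $i\reach j$, then $I+tE_{ji}\in\Gamma$ for all $t$. Every $\Gamma$-average is a limit of maps $\Phi_V$, where $V$ is a sine polynomial placed on $\Ec$.
\end{lemma}

Cancelling an edge, as in \cite{Nobili}, requires its weight. The next lemma instead pairs a closed edge with a functional edge in the opposite direction, so that the pair is skew-symmetric in suitably scaled coordinates whatever the weight is. Let $\tau_{\rm ctl}(M)$ be defined as in \eqref{eq:tau}, using the components of $(\CV,\Ec)$.

\begin{lemma}\label{lem:suff}
Suppose that the control residual is a DAG, and let $R,\eta>0$. There are a sine polynomial $V$ placed on $\Ec$ and a positive diagonal matrix $Q$ such that
\[
\mu(Q\Phi_V(M)Q^{-1})\le\tau_{\rm ctl}(M)+\eta\quad\text{for all }M\in\CM(R).
\]
If all nodes are locked, one can take $Q=I$.
\end{lemma}

Conversely, a cycle in the residual retains a definite strength under every regular vibration, however large.

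\begin{lemma}\label{lem:nec}
Let $Z$ be a cycle of the control residual, and let $V$ be a regular vibration acting only on $\Ec$ and on the diagonal. There are signs $\sigma_e\in\{\pm1\}$ such that
\[
\alpha\Big(\Phi_V\Big(\sum_{e\in Z}\sigma_eE_e\Big)\Big)>\frac1{n+1}.
\]
If $Z$ has two edges, the signs can be taken equal.
\end{lemma}

\begin{pfof}{Theorem~\ref{th:main}}
For (I), order the components so that $M$ is block triangular. Then $V$ and $X(t)$ are block triangular too. For each component $S$, Liouville's formula gives
\[
\det X_{SS}(t)=\exp\Big(t\sum_{i\in S}d_i+\int_0^{t/\varepsilon}\tr V_{SS}(s)\,ds\Big).
\]
The integral is bounded, and $\|X\|\ge\|X_{SS}\|\ge|\det X_{SS}|^{1/|S|}$. This proves (I).

For (II), choose a root in each component, a spanning tree of the component directed away from the root, and another directed toward it. Let $\Ec$ be the union of these trees. It has at most $2(n-c)$ edges, and $\tau_{\rm ctl}=\tau$. Every node on a cycle of $\CG$ is locked, so the control residual is a DAG. Lemmas~\ref{lem:suff} and \ref{lem:avg}(b), each used with $\eta/2$, give (II). The equivalence follows from (I) and (II).
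\end{pfof}

\begin{pfof}{Theorem~\ref{th:place}}
On $\CM(R,\delta)$ we have $\tau_{\rm ctl}\le-\delta$. Hence (I) implies (II) by Lemmas~\ref{lem:suff} and \ref{lem:avg}(b). By Lemma~\ref{lem:avg}(a), (II) implies (III).

If (I) fails, take a cycle $Z$ of the residual. For any $V$, $\delta$, and $R$ of the kind allowed in (III), choose signs by Lemma~\ref{lem:nec} and set
\begin{equation}\label{eq:bad}
M=-\delta I+R\sum_{e\in Z}\sigma_eE_e\in\CM(R,\delta).
\end{equation}
Then $\alpha(\Phi_V(M))>-\delta+R/(n+1)\ge0$. By Lemma~\ref{lem:avg}(c), (III) fails.
\end{pfof}

\begin{remark}
The last inequality survives small changes of \eqref{eq:bad}. Theorem~\ref{th:place} therefore remains true if all edge weights must be nonzero and opposite edges must have equal signs, as in \cite{Nobili}. Its necessity part does rely on the weights being unknown. For one given matrix, a smaller control set may suffice.
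\end{remark}

\begin{corollary}\label{cor:dfs}
Every graph has a set of $n-c$ edges that satisfies Theorem~\ref{th:place}(I), namely the union of one depth-first search tree for each component. If $\CG$ is a disjoint union of cycles and isolated nodes, no smaller set does. For general graphs, finding a smallest such set is NP-hard.
\end{corollary}

\begin{pfof}{Corollary~\ref{cor:dfs}}
A cycle lies in one component. Its first visited node $i$ is an ancestor of all its other nodes in the search tree \cite{CLRS}. The edge of the cycle that enters $i$ is therefore closed, so the residual is a DAG. If a component is a single cycle with two or more uncontrolled edges, then it has no locked node and no closed edge. This proves the second claim.

For hardness, we reduce from vertex cover \cite{Karp}. Take an undirected graph on $p$ vertices. Attach to each vertex $u$ a new node $u'$ and the \emph{pendant} cycle $u\to u'\to u$. Replace each edge $\{u,w\}$ by a path from $u$ to $w$ and a path from $w$ to $u$, each with $2p+1$ edges and new interior nodes.

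A control set with at most $2p$ edges contains none of these paths entirely. Every non-pendant cycle then has at least two uncontrolled edges, so only pendant cycles can lock nodes or close edges. Hence the residual is a DAG exactly when every pendant cycle has a controlled edge and the vertices with fully controlled pendant cycles form a vertex cover. The minimum size of a control set is thus $p$ plus the minimum size of a vertex cover.
\end{pfof}

\subsection{Design of sinusoidal vibrations}

The inputs above may have many harmonics. For stable nodes, one harmonic per edge is enough if the edges are selected by Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Placement of Single Sinusoids}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\CU=\CV$ and $\Ec=\emptyset$
\While{the subgraph induced by $\CU$ has a cycle $Z$}
\State let $S_Z$ be the set of nodes of $Z$
\State if $|S_Z|$ is odd, delete one node from $S_Z$
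\State add the edges of $Z$ to $\Ec$, and set $\CU=\CU\setminus S_Z$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{One sinusoid per edge}]\label{th:sin}
For any $\CG$, Algorithm~\ref{alg} returns a set $\Ec$ of at most $3n/2$ edges. For all $0<\delta'<\delta\le R$, there are amplitudes $b_e\in\R$, positive integers $f_e$, and $C,\varepsilon^*>0$ such that
\[
V(s)=\sum_{e\in\Ec}b_e\sin(f_es)E_e
\]
gives $\|x(t)\|\le Ce^{-\delta't}\|x(0)\|$ in \eqref{eq:ctl} for all $M\in\CM(R,\delta)$, $\varepsilon<\varepsilon^*$, and $t\ge0$.
\end{theorem}

The idea is to tune the frequencies around a cycle so that opposite nodes resonate. The cycle then rotates each pair of opposite nodes, although the two need not be adjacent. Large rotations decouple the pairs from the rest of the network. The following lemma computes the effect of a resonance.

\begin{lemma}\label{lem:res}
Let $m\ge2$, and let $\mathcal F$ be a set of edges on $\CV$, not necessarily in $\CE$. Give each $e\in\mathcal F$ a real number $\beta_e$ and integers $\omega_e,\theta_e$. Suppose that, for every walk $e_1,\dots,e_r$ in $\mathcal F$ with $1\le r\le m$, the sum $\pm\omega_{e_1}\pm\dots\pm\omega_{e_r}$ vanishes exactly when $r=m$ and all signs agree. For positive integers $N$, define
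\begin{align*}
F_N(s)&=N^{1-1/m}\sum_{e\in\mathcal F}\beta_e\sin\big((N\omega_e+\theta_e)s\big)E_e,\\
F(s)&=\sum\frac{(-2)^{1-m}\beta_{e_1}\cdots\beta_{e_m}}{\prod_{r=1}^{m-1}(\omega_{e_1}+\dots+\omega_{e_r})}\\
&\qquad\times\sin\big((\theta_{e_1}+\dots+\theta_{e_m})s\big)E_{e_m}\cdots E_{e_1},
\end{align*}
where the last sum runs over the walks of length $m$ in $\mathcal F$. Then, for every continuous matrix function $H$, the transition matrix of $H+F_N$ converges to that of $H+F$, uniformly on $[0,\pi]$, as $N\to\infty$.
\end{lemma}

\begin{pfof}{Theorem~\ref{th:sin}}
The sets $S_Z$ are disjoint, and each selected cycle $Z$ has at most $\frac32|S_Z|$ edges. Hence $|\Ec|\le3n/2$. Every edge of $Z$ has an endpoint in $S_Z$, so the selected cycles share no edge. The final set $\CU$ induces a DAG.

\emph{Step 1: an ideal vibration.} For each selected cycle, label $S_Z$ as $1,\dots,2m$ in cyclic order and form the pairs $\{i,i+m\}$, $1\le i\le m$. Number the pairs of all cycles by distinct positive integers. If $\{i,i+m\}$ has number $p$, set
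\[
J_p=E_{i+m,i}-E_{i,i+m},\quad
\kappa_p=\frac{(-2)^{1-m}}{\prod_{1\le r\le m,\,r\ne i}(2^r-2^i)}.
\]
For $\Lambda>0$, let $W(s)=\Lambda\sum_p\kappa_p\sin(ps)J_p$. This vibration may use nonexistent edges. Its transition matrix fixes the coordinates in $\CU$ and rotates the plane of pair $p$ by the angle $\Lambda\phi_p(s)$, where $\phi_p(s)=\kappa_p(1-\cos ps)/p$.

If $\phi$ is a nonconstant real trigonometric polynomial, then $\int_0^\pi e^{\sqrt{-1}\Lambda\phi}ds\to0$ as $\Lambda\to\infty$. To see this, integrate by parts away from the finitely many zeros of $\phi'$. We apply this to $\phi_p$, $2\phi_p$, and $\phi_p\pm\phi_{p'}$ with $p\ne p'$. It follows that $\Phi_W$ converges to a linear map $\Pi$ for which $\Pi(M)$ is block diagonal. The block on $\CU$ is $M_{\CU\CU}$, and the block on a pair $\{i,j\}$ is $\frac12(d_i+d_j)I$ plus a skew-symmetric matrix.

Order $\CU$ topologically. For $0<\rho<1$, let $Q$ be diagonal, with entry $\rho^k$ at the $k$th node of $\CU$ and $1$ elsewhere. The off-diagonal part of the scaled block on $\CU$ has absolute row and column sums, and hence norm, at most $R\rho/(1-\rho)$. Choosing $\rho$ small and then $\Lambda$ large gives
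\begin{equation}\label{eq:margin}
\max_{M\in\CM(R,\delta)}\mu(Q\Phi_W(M)Q^{-1})<-\delta'.
\end{equation}
We now modify $W$ finitely many times. Each time we replace a summand $F$ by $F_N$ from Lemma~\ref{lem:res}, with $H$ the sum of all other current terms. The vibration stays odd and $2\pi$-periodic. By Lemma~\ref{lem:avg}(a), each replacement preserves \eqref{eq:margin} if its $N$ is large enough.

\emph{Step 2: from pairs to cycles.} Fix a selected cycle $Z$, and let $\mathcal F$ be the cycle $1\to2\to\dots\to2m\to1$ on $S_Z$. If $m=1$, the part of $W$ that belongs to $Z$ already consists of one sinusoid on each edge of $\mathcal F$.

If $m\ge2$, then for each pair $\{i,i+m\}$, with number $p$, put
\[
\nu_i=\nu_{i+m}=2^i,\qquad\vartheta_i=0,\qquad\vartheta_{i+m}=p.
\]
For $e=(a,b)\in\mathcal F$, put $\omega_e=\nu_b-\nu_a$, $\theta_e=\vartheta_b-\vartheta_a$, and $\beta_e=\Lambda^{1/m}$. Along $\mathcal F$, the values $\omega_e$ run twice through
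\[
2,\ 4,\ \dots,\ 2^{m-1},\ -(2+4+\dots+2^{m-1}).
\]
A walk with at most $m$ edges uses each value at most once. Its signed sums therefore have the form $\sum_{r=1}^{m-1}(\sigma_r-\sigma_m)2^r$, where the $\sigma_r\in\{0,\pm1\}$ are not all zero. If $\sigma_m=0$, the largest nonzero term dominates, and the sum is nonzero. Otherwise no two terms have opposite signs, so the sum vanishes exactly when all $\sigma_r$ equal $\sigma_m$. Thus Lemma~\ref{lem:res} applies.

The walks of length $m$ go from $i$ to $i+m$ or from $i+m$ to $i$. For both, the proper partial sums of the $\omega_e$ are the numbers $2^r-2^i$ with $r\ne i$. The sums of the $\theta_e$ are $p$ and $-p$, respectively. Together, the two walks contribute $\Lambda\kappa_p\sin(ps)J_p$ to $F$. Hence $F$ is exactly the part of $W$ that belongs to $Z$, and we replace it by $F_N$.

\emph{Step 3: odd cycles.} If $Z$ is even, then $\mathcal F=Z$. If $Z$ is odd, one edge $(i,j)$ of $\mathcal F$ stands for a path $i\to k\to j$ of $Z$. This edge now carries a term $\beta\sin(\theta s)E_{ji}$ with integer $\theta$. Apply Lemma~\ref{lem:res} with $m=2$ to the edges $(i,k)$ and $(k,j)$, taking $(\beta_e,\omega_e,\theta_e)$ equal to $(-2\beta,1,\theta)$ and $(1,-1,0)$, respectively. Then $F=\beta\sin(\theta s)E_{ji}$, so this term can be replaced by one sinusoid on each of the two edges.

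Since the cycles share no edge, the final vibration has one sinusoid on each edge of $\Ec$. Signs of frequencies can be absorbed into the amplitudes. It satisfies \eqref{eq:margin}, and Lemma~\ref{lem:avg}(b) completes the proof.
\end{pfof}

\subsection{Worked examples}

\begin{example}
Take the cycle $1\to2\to3\to1$ with all weights $2$ and $D=-I$. It has the eigenvalue $1$ and no bidirected edge, so the condition of \cite{Nobili} fails. On the depth-first tree, apply $v_{21}=4\sin s$ and $v_{32}=4\sin3s$. One fundamental matrix of $V$ is unit lower triangular, with
\[
\psi_{21}=-4\cos s,\qquad\psi_{32}=-\tfrac43\cos3s,
\]
and $\psi_{31}=4\cos2s+2\cos4s$. Averaging with it shows that $\Phi_V(M)$ is similar to $M-4E_{31}$. The characteristic polynomial $\lambda^3+3\lambda^2+11\lambda+1$ is Hurwitz, so \eqref{eq:ctl} is exponentially stable for small $\varepsilon$. No edge has been removed. Stability comes from a new functional edge opposite to the closed edge $(3,1)$.
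\end{example}

\begin{example}
Take a bidirected star with hub $1$ and $n\ge3$. If all nodes are stable, vibrating one pair of opposite edges locks the hub. By Theorem~\ref{th:place}, two edges then suffice for every $n$.

Now let $d_1=-n$ and $d_i=1$ at every leaf. Then $\tau=-1/n$, so Theorem~\ref{th:main} stabilizes the network with $2(n-1)$ edges. If only edges are vibrated, at least $2(n-2)$ are needed, at any frequency. Indeed, if the edges entering two leaves $i,j$ are not vibrated, then $y=a_{j1}x_i-a_{i1}x_j$ satisfies $\dot y=y$. If the edges leaving them are not vibrated, then $x_i=a_{1j}e^t$, $x_j=-a_{1i}e^t$, with all other states zero, is a solution. So for strongly connected networks, the edge count in Theorem~\ref{th:main} is optimal in the worst case up to two edges.
\end{example}

\subsection{The best robustness that vibrations can provide}

The real stability radius \cite{HP} of a matrix $X$ is
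\[
r_\R(X)=\inf\{\|\Delta\|:\Delta\in\R^{n\times n},\ \alpha(X+\Delta)\ge0\}.
\]
Simulations in \cite{Nobili} suggest that vibrations can enlarge this radius for the functional matrix. For strongly connected networks we obtain the exact limit.

\begin{corollary}
If $\CG$ is strongly connected and $\tr M<0$, then the supremum of $r_\R(\Phi_V(M))$ over admissible regular vibrations equals $-\tr M/n$.
\end{corollary}

Indeed, $\Phi_V$ preserves the trace. The perturbation $\Delta=-(\tr M/n)I$ thus produces a matrix of trace zero, which gives the upper bound. The lower bound follows from $\alpha(X+\Delta)\le\mu(X)+\|\Delta\|$ and Lemma~\ref{lem:suff} with $\Ec=\CE$ and $Q=I$.

\section{Conclusions}

Vibrational stabilizability of a linear network with scalar nodes depends only on the traces of its components. For stable nodes and unknown bounded weights, the usable control sets in the averaging regime are exactly those with an acyclic control residual, and a suitable set needs only one sinusoid per edge. Our constructions may require very large amplitudes and frequencies, which we have not optimized. We leave open whether single sinusoids suffice whenever $\tau(M)<0$, and which control sets suffice for one known matrix.

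\appendix

This appendix proves the lemmas of Section~III. We use the following continuity fact twice. Let $Y_N'=H_NY_N$ and $Y'=HY$ on $[0,\pi]$, with $H$ integrable. Suppose that $Y_N(0)\to Y(0)$, that $\int_0^\pi\|H_N\|$ is bounded, and that $\int_0^s(H_N-H)\to0$ uniformly in $s$. Then $Y_N\to Y$ uniformly. Indeed,
\[
(Y_N-Y)'=H_N(Y_N-Y)+(H_N-H)Y.
\]
The integral of the last term tends to zero uniformly, by integration by parts, and Gronwall's inequality applies.

\begin{pfof}{Lemma~\ref{lem:avg}}
(a) Since $V$ is odd, $\Psi(-s)$ solves the same initial value problem as $\Psi(s)$. So $\Psi$ is even. Periodicity of $V$ gives $\Psi(\pi)=\Psi(-\pi)\Psi(2\pi)$, hence $\Psi(2\pi)=I$. Thus $\Psi$ is even and $2\pi$-periodic.

(b) Put $\bar M=\Phi_V(M)$, $s=t/\varepsilon$, and $z=\Psi(s)^{-1}x$. Then $dz/ds=\varepsilon\Psi^{-1}M\Psi z$. Over an $s$-interval of length $T$, the transition matrix of this equation is $I+h(\bar M+\Delta)$, where $h=\varepsilon T$. Here $\Delta$ is the averaging error over the interval plus a term $O(h)$. Taking $T$ large and then $\varepsilon$ small makes $\|\Delta\|$ and $h$ arbitrarily small, uniformly in the interval and in $M\in\CM(R)$. Since
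\[
\|I+hX\|\le1+h\mu(X)+h^2\|X\|^2/2,
\]
the norm $\|Qz\|$ is multiplied by at most $e^{h(\mu(Q\bar MQ^{-1})+\eta)}$ over each interval. The last incomplete interval and the bounded changes of coordinates contribute the constant $C$.

(c) Choose $0<\gamma<\alpha(\bar M)$ that is not the real part of an eigenvalue. Solve Lyapunov equations on the stable and unstable subspaces of $\bar M-\gamma I$. This gives a symmetric $P$ with a positive eigenvalue such that $\bar M^\top P+P\bar M-2\gamma P$ is positive definite. For small $\Delta$ and $h$, the values $z,z_+$ at the two ends of each interval satisfy $z_+^\top Pz_+\ge(1+2\gamma h)z^\top Pz$. A solution that starts with $z^\top Pz>0$ is therefore unbounded.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:share}}
For distinct $i,k,j$,
\[
(I+tE_{jk})(I+E_{ki})(I-tE_{jk})(I-E_{ki})=I+tE_{ji}.
\]
Induction along a simple controlled path proves the first claim.

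Let $g_1,\dots,g_L\in\Gamma$ and $g_0=I$. A pulse of area $t$ on an edge $e$ multiplies $\Psi$ on the left by $I+tE_e$. Hence a fixed finite sequence of rectangular pulses on $\Ec$ moves $\Psi$ from $g_{l-1}$ to $g_l$, in as short a time as we wish.

Divide $[0,\pi]$ into $L$ equal intervals. Apply the $l$th sequence during an initial fraction $\zeta$ of the $l$th interval, and set $V=0$ on the rest, where $\Psi=g_l$. Extend $V$ to an odd $2\pi$-periodic function. The matrices $\Psi^{\pm1}$ are bounded independently of $\zeta$. By Lemma~\ref{lem:avg}(a), $\Phi_V$ tends to the given $\Gamma$-average as $\zeta\to0$.

For fixed $\zeta$, the partial Fourier sums of $V$ are sine polynomials placed on $\Ec$, and they converge to $V$ in $L^1$. By the continuity fact, their transition matrices converge uniformly. So their averaging maps converge to $\Phi_V$.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:suff}}
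Since $\CM(R)$ is bounded, Lemma~\ref{lem:share} reduces the claim to finding $Q$ and a $\Gamma$-average that satisfy the inequality with $\eta/2$.

\emph{Locked nodes.} If $i\ne j$ lie in one component of $(\CV,\Ec)$, then $\Gamma$ contains
\[
G_{ij}=(I+E_{ij})(I-E_{ji})(I+E_{ij}),
\]
the quarter turn in the plane of $i$ and $j$. These matrices generate a finite group of signed permutation matrices. Let $\Phi_1$ be the average over this group, and put $Y=\Phi_1(M)$. Then $Y$ commutes with every $G_{ij}$.

Commutation with $G_{ij}^2$ gives $y_{ik}=y_{ki}=0$ for $k\notin\{i,j\}$. Commutation with $G_{ij}$ gives $y_{ii}=y_{jj}$ and $y_{ij}=-y_{ji}$. The group fixes the free coordinates and preserves the trace of each component block. Thus $Y$ is block diagonal. Its block on the free nodes equals that of $M$. Its block on a component $S$ of locked nodes has symmetric part $(|S|^{-1}\sum_{i\in S}d_i)I$.

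\emph{Closed edges.} Number the free nodes $1,2,\dots$ so that every edge of the residual goes from a smaller to a larger number. Let $\mathcal B$ be the set of edges $(j,i)\in\CE$ between free nodes with $i<j$. All of them are closed, so $g_\pm=I\pm tE_{ji}\in\Gamma$ by Lemma~\ref{lem:share}. Moreover,
\begin{equation}\label{eq:reflect}
\tfrac12\big(g_+^{-1}Xg_++g_-^{-1}Xg_-\big)=X-t^2x_{ij}E_{ji}.
\end{equation}
Fix $0<\rho<1$. Averaging \eqref{eq:reflect} over $\mathcal B$, with $t^2=|\mathcal B|\rho^{2(i-j)}$, gives the $\Gamma$-average
\[
\Phi_2(X)=X-\sum_{(j,i)\in\mathcal B}\rho^{2(i-j)}x_{ij}E_{ji}.
\]
If $\mathcal B$ is empty, $\Phi_2$ is the identity. In either case it changes only the free block.

Let $Q$ have entry $\rho^i$ at the free node $i$ and $1$ at locked nodes. For free nodes $i<j$, the entries $(i,j)$ and $(j,i)$ of $Q\Phi_2(Y)Q^{-1}$ are
\[
\rho^{i-j}m_{ij}\qquad\text{and}\qquad\rho^{j-i}m_{ji}-\rho^{i-j}m_{ij}.
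\]
The free block is therefore the sum of its original diagonal, a skew-symmetric matrix, and a strictly lower triangular matrix with entries $\rho^{j-i}m_{ji}$. The last has absolute row and column sums at most $R\rho/(1-\rho)$. Each free node is itself a component of $(\CV,\Ec)$, so
\[
\mu\big(Q\Phi_2(\Phi_1(M))Q^{-1}\big)\le\tau_{\rm ctl}(M)+\frac{R\rho}{1-\rho}.
\]
It remains to take $\rho$ small.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:nec}}
Let $Z$ have $k$ edges. Put $K_e=\Phi_V(E_e)$ and $K(\sigma)=\sum_{e\in Z}\sigma_eK_e$. We bound $\tr K(\sigma)^k$ from below using the cycle, and from above using the real parts of the eigenvalues.

\emph{Structure of $K_e$.} Write $b\preceq a$ if $b=a$ or $b\reach a$. The matrices whose $(a,b)$ entry vanishes unless $b\preceq a$ form an algebra. It contains $I$ and $V(s)$, and hence $\Psi(s)$ and $\Psi(s)^{-1}$. For a free node $i$, the $(i,i)$ entry is multiplicative on this algebra. So $\psi_{ii}=\exp\int_0^sv_{ii}>0$ and $(\Psi^{-1})_{ii}=1/\psi_{ii}$.

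Let $e=(j,i)\in Z$, and let $\langle\cdot\rangle$ denote the time average. Then
\[
(K_e)_{ab}=\big\langle(\Psi^{-1})_{ai}\,\psi_{jb}\big\rangle,
\]
which vanishes unless $i\preceq a$ and $b\preceq j$. Since $e$ is not closed, no node $a$ satisfies $i\preceq a\preceq j$. Hence
\begin{equation}\label{eq:nil}
K_e^2=0.
\end{equation}
Put $w_e=(K_e)_{ij}=\langle\psi_{jj}/\psi_{ii}\rangle$. The ratios $\psi_{jj}/\psi_{ii}$ are positive and have product $1$ around $Z$. H\"older's inequality therefore gives $\prod_{e\in Z}w_e\ge1$.

Let $h(a)$ be the number of nodes $b\preceq a$, and call $h(a)-h(b)$ the \emph{degree} of position $(a,b)$. Because $i$ and $j$ are free, $i\reach a$ implies $h(a)>h(i)$, and $b\reach j$ implies $h(b)<h(j)$. Thus every nonzero entry of $K_e$ other than $w_e$ has strictly larger degree than position $(i,j)$.

\emph{Lower bound.} Let $\mathbb E$ denote the mean over all sign vectors $\sigma$. Expanding the power gives
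\[
\mathbb E\Big[\tr K(\sigma)^k\prod_{e\in Z}\sigma_e\Big]=\sum\tr(K_{e_1}\cdots K_{e_k}),
\]
where the sum runs over the orderings of the edges of $Z$. In each product of entries that occurs in a trace, the degrees add up to zero. The degrees of the entries $w_e$ also add up to zero, since $Z$ is a cycle. So only these entries contribute, and each $K_e$ can be replaced by $w_eE_e$. The trace of $E_{e_1}\cdots E_{e_k}$ equals $1$ for exactly $k$ orderings and $0$ for the others. Consequently,
\begin{equation}\label{eq:low}
\mathbb E\Big[\tr K(\sigma)^k\prod_{e\in Z}\sigma_e\Big]=k\prod_{e\in Z}w_e\ge k.
\end{equation}

\emph{Upper bound.} Let $\gamma=\max_\sigma\alpha(K(\sigma))$. Since $K(-\sigma)=-K(\sigma)$, the eigenvalues $\lambda_1,\dots,\lambda_n$ of each $K(\sigma)$ satisfy $|\operatorname{Re}\lambda_l|\le\gamma$. Therefore
\[
q(\sigma):=\tr K(\sigma)^2=\sum_l\big((\operatorname{Re}\lambda_l)^2-(\operatorname{Im}\lambda_l)^2\big)\le n\gamma^2.
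\]
By \eqref{eq:nil}, the quadratic form $q$ has no diagonal terms.

Let $\xi$ range over the sign vectors with exactly $\lfloor k/2\rfloor$ negative entries. Then $(\sum_e\xi_e)^2$ is $0$ for even $k$ and $1$ for odd $k$. By symmetry, the mean of $\xi_e\xi_f$ for $e\ne f$ is $-1/k'$, where $k'=k-1$ or $k'=k$, respectively. With $\sigma\xi$ the entrywise product, the mean of $q(\sigma\xi)$ over $\xi$ is thus $-q(\sigma)/k'$. This yields $-q(\sigma)\le kn\gamma^2$, and so
\[
\sum_l|\lambda_l|^2=2\sum_l(\operatorname{Re}\lambda_l)^2-q(\sigma)\le(k+2)n\gamma^2.
\]
Since $2\le k\le n$, we obtain
\[
|\tr K(\sigma)^k|\le\Big(\sum_l|\lambda_l|^2\Big)^{k/2}\le\big((n+1)\gamma\big)^k
\]
for every $\sigma$. Comparison with \eqref{eq:low} gives $(n+1)\gamma>1$.

Finally, if $k=2$, then \eqref{eq:nil} and \eqref{eq:low} give $q(1,1)\ge2$. So $K(1,1)$ has an eigenvalue with $|\operatorname{Re}\lambda|\ge\sqrt{2/n}>1/(n+1)$, and one of $\sigma=\pm(1,1)$ works.
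\end{pfof}

\begin{pfof}{Lemma~\ref{lem:res}}
Set $B_0=I$. For $1\le r<m$, let $B_r$ be the zero-mean primitive of $F_NB_{r-1}$. We check by induction that this is well defined for large $N$. A product $E_{e_r}\cdots E_{e_1}$ vanishes unless $e_1,\dots,e_r$ is a walk. The frequencies in $F_NB_{r-1}$ are thus of the form
\[
N(\pm\omega_{e_1}\pm\dots\pm\omega_{e_r})+O(1),
\]
and the bracket is nonzero by hypothesis. Each integration gains a factor $O(1/N)$, so $B_r=O(N^{-r/m})$.

Hence $B=B_0+\dots+B_{m-1}$ tends to $I$ uniformly, and $B'=F_N(B-B_{m-1})$. Write the transition matrix of $H+F_N$ as $BY_N$. Then $Y_N(0)\to I$ and
\[
Y_N'=B^{-1}\big(HB+F_NB_{m-1}\big)Y_N.
\]
The matrix $F_NB_{m-1}$ is a sum of complex exponentials with bounded coefficients, one for each walk of length $m$ and each choice of signs. If the signs do not all agree, the frequency has order $N$, and the primitive is $O(1/N)$.

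If all signs are positive, the frequency is $\Theta=\theta_{e_1}+\dots+\theta_{e_m}$. Write $\iota=\sqrt{-1}$. The coefficient of $e^{\iota\Theta s}E_{e_m}\cdots E_{e_1}$ in this term tends to
\[
\frac{\beta_{e_1}\cdots\beta_{e_m}}{(2\iota)^m\,\iota^{m-1}\prod_{r=1}^{m-1}(\omega_{e_1}+\dots+\omega_{e_r})}.
\]
The term with all signs negative is its complex conjugate. Since $(2\iota)^m\iota^{m-1}=2\iota(-2)^{m-1}$, the sum of the two converges to the summand of $F$ for this walk.

The coefficient matrix in the equation for $Y_N$ is therefore bounded, and its primitive converges uniformly to that of $H+F$. The continuity fact completes the proof.
\end{pfof}

\end{document}
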